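\documentclass[a4paper,10pt,notitlepage]{article}
\usepackage[american]{babel}
\usepackage{parskip,amssymb,amsmath,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PMI}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\title{Sharp dimension bounds for higher order PMI tensors via repeated indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Word embeddings are often obtained by factoring a matrix of \emph{pointwise mutual information} (PMI). We ask how many different words can fit into $d$ dimensions when this matrix is replaced by the higher order PMI tensor of a hypergraph. At orders two and three, arbitrarily many words can fit into four dimensions. From order four on, the maximum is exactly $2^d$, and only vocabularies built from $d$ independent binary attributes attain it. Bounds independent of the size of the corpus persist for approximate factorizations, for slice-by-slice factorizations, and for neural networks with analytic activations.
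\end{abstract}

An embedding places a large vocabulary in a space of small dimension, so that the statistics of the words can be read off from their vectors. Bischof \cite{B} proposed doing this with higher order co-occurrences, keeping one embedding dimension for all orders. His tensors ignore repetitions among their indices, so that $c_{aab}=c_{abb}$, and each of them therefore contains all the lower order counts. It is natural to ask whether the associated PMI tensors can have small embedding dimension at all.

This note determines the largest vocabulary that a given dimension can hold. At order two, dimension two imposes no limit. At order three the vocabulary can still be unbounded, but dimension $d$ allows at most $2^d$ different word frequencies. At every higher order it allows at most $2^d$ words, so a real coordinate stores no more than one bit. The reason is that repeated indices force the word vectors onto an intersection of quadrics, and each component of that intersection has room for only one word. Both bounds are sharp, and we describe the vocabularies of size $2^d$.

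We then test three ways around the bound: allowing an additive error, factoring each slice separately as in Bischof's fiber spaces, and replacing the factorization by a neural network. Appendix \ref{A} has a small worked example to read beside the definitions. It also shows that the bound is not explained by the vectors being secretly binary.

\section*{Acknowledgements}

The co-occurrence tensors and the fiber spaces are from \cite{B}, and the multivariate PMI is the specific correlation of \cite{VdC}. The count of components in Lemma \ref{quadrics} is a standard form of B\'ezout's theorem \cite{Fulton}. The volume estimate in Theorem \ref{approx} follows the strategy of the quantitative Sard theorem of \cite{Yomdin}.

\section{Tensor identities and constructions}

\begin{definition}
A \emph{hypergraph} on a vocabulary $X$ of $n$ words is a finite list of subsets of $X$, called edges. For $\mathbf{x}=(x_1,\ldots,x_k)\in X^k$, let $c_{\mathbf{x}}$ be the number of edges containing every $x_i$. Write $f(\mathbf{x})=\log c_{\mathbf{x}}$ and $h_a=-\log c_a$. The \emph{PMI tensor} $\PMI^k$ has entries
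\[
p_{\mathbf{x}}=f(\mathbf{x})+h_{x_1}+\dots+h_{x_k}+\gamma,
\]
where $\gamma$ is any normalizing constant. The \emph{separation} of two words is
\[
\Delta(a,b)=f(a)+f(b)-2f(ab)=\log\frac{c_ac_b}{c_{ab}^2}.
\]
\end{definition}

Whenever we use $\PMI^k$, we assume that its counts are positive. We also assume that no two words lie in exactly the same edges. Equivalently, $\Delta(a,b)>0$ for $a\ne b$.

\begin{definition}
An \emph{embedding} of $\PMI^k$ of dimension $d\ge1$ and error $\eps$ consists of vectors $v_a\in\R^d$ and a function $\Psi:(\R^d)^k\to\R$, affine in each argument, such that
\[
\lvert p_{\mathbf{x}}-\Psi(v_{x_1},\ldots,v_{x_k})\rvert\le\eps\qquad\text{for all }\mathbf{x}\in X^k.
\]
It is \emph{exact} if $\eps=0$.
\end{definition}

By averaging over permutations, we always take $\Psi$ symmetric. An arrow denotes the linear part in one argument: $\Psi(\vec\xi,\ldots)=\Psi(\xi,\ldots)-\Psi(0,\ldots)$.

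A \emph{fiber} of a tensor is the function on $X$ obtained by fixing all indices but one. A symmetric tensor whose fibers lie in a space $U$ belongs to $U^{\otimes k}$. Hence vectors $v_a$ give an exact embedding precisely when every fiber is an affine function of $v_a$. In particular, every CP or Tucker decomposition with a factor matrix of width $d$ gives an exact embedding of dimension $d$.

The repeated indices enter through a third difference. For $k\ge4$ and words $y,z$, define numbers and a cubic form by
\begin{gather*}
t^{yz}_a=f(ay)-f(az),\\
\kappa^{yz}(\xi)=\Psi(\vec\xi,\vec\xi,\vec\xi,v_y,\ldots,v_y)-\Psi(\vec\xi,\vec\xi,\vec\xi,v_z,\ldots,v_z).
\end{gather*}
These numbers tell words apart, because
\begin{equation}\label{sep}
t^{ab}_a-t^{ab}_b=\Delta(a,b).
\end{equation}

\begin{lemma}\label{third}
Consider an embedding with error $\eps$, and let $\xi=v_a-v_b$. If $k=3$, then $\Psi(\vec\xi,\vec\xi,\vec\xi)$ is within $8\eps$ of $f(a)-f(b)$. If $k\ge4$, then $\kappa^{yz}(\xi)$ is within $16\eps$ of $t^{yz}_a-t^{yz}_b$.
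\end{lemma}

\begin{proof}
For $\mathbf{y}\in X^{k-3}$, the number $\Psi(\vec\xi,\vec\xi,\vec\xi,v_{y_1},\ldots,v_{y_{k-3}})$ is within $8\eps$ of
\[
p_{aaa\mathbf{y}}-3p_{aab\mathbf{y}}+3p_{abb\mathbf{y}}-p_{bbb\mathbf{y}}.
\]
The terms in $h$ and $\gamma$ cancel, and $f(aab\mathbf{y})=f(abb\mathbf{y})$. What remains is $f(a\mathbf{y})-f(b\mathbf{y})$.
\end{proof}

\begin{definition}
For a finite set $A\subset\R^d$, let $I$ be the space of complex polynomials of degree at most two that vanish on $A$. The \emph{quadratic closure} $\bar A\subseteq\mathbb{P}^d(\CC)$ is the common zero set of their homogenizations in degree two.
\end{definition}

\begin{lemma}\label{quadrics}
Let $A=\{v_a\}_{a\in X}\subset\R^d$.
\begin{enumerate}
\item[(i)] The irreducible components $Z$ of $\bar A$ satisfy $\sum_Z2^{\dim Z}\deg Z\le2^d$.
\item[(ii)] Suppose that a cubic form $\kappa$ and numbers $t_a$ satisfy $\kappa(v_a-v_b)=t_a-t_b$ for all $a,b$. Then $t_a=t_b$ whenever $v_a$ and $v_b$ lie on a common component of $\bar A$.
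\end{enumerate}
\end{lemma}

\begin{proof}
For (i), start with $\mathbb{P}^d$, where the sum is $2^d$, and impose the quadrics one at a time. A component that is not contained in the next quadric is replaced by pieces of dimension one less and total degree at most twice as large. The sum never increases.

For (ii), translate so that $0\in A$, and put
\begin{equation}\label{E}
E(u,w)=\kappa(u)-\kappa(w)-\kappa(u-w).
\end{equation}
This vanishes on $A\times A$. The pure cubic terms cancel, so $E$ has degree at most two in each of $u$ and $w$. Applying the definition of $\bar A$ to one variable and then to the other, we see that $E$ vanishes on $(\bar A\cap\CC^d)^2$.

Since $\kappa$ has zero derivative at the origin,
\begin{equation}\label{dE}
\dd_uE(u,w)\big|_{u=w}=\dd\kappa(w).
\end{equation}
So $\dd\kappa$ vanishes on the tangent spaces at the smooth affine points of each component, and $\kappa$ is constant on the affine part of that component. Finally, $t_a-t_b=\kappa(v_a)-\kappa(v_b)$.
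\end{proof}

To build examples, we need a way to prescribe the counts.

\begin{lemma}\label{realize}
Let $k\ge2$, and let $\phi$ be an integer-valued function on the nonempty subsets of $X$ of size at most $k$, with $\phi(S)<\phi(T)$ whenever $S\supsetneq T$. Then some hypergraph has $f(S)=\phi(S)\log2^n+\mathrm{const}$ on these subsets, and has positive counts of every order.
\end{lemma}

\begin{proof}
Put $c_S=2^{n(\phi(S)+L)}$, with $L$ an integer that makes all exponents positive. Take one copy of the edge $X$. For $1\le|T|\le k$, add
\[
\sum_{S\supseteq T,\ |S|\le k}(-1)^{|S\setminus T|}(c_S-1)
\]
copies of $T$. This number is nonnegative, since each of the fewer than $2^n$ terms with $S\ne T$ has absolute value at most $2^{-n}(c_T-1)$. By M\"obius inversion, the counts are the $c_S$.
\end{proof}

\begin{theorem}\label{main}
Suppose that $\PMI^k$ has an exact embedding of dimension $d$.
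\begin{enumerate}
\item[(a)] If $k=3$, the frequencies $c_a$ take at most $2^d$ values.
\item[(b)] If $k\ge4$, then $n\le2^d$.
\end{enumerate}
Both bounds are attained for all such $k$ and $d$. Neither holds at a lower order: for every $n$, there is a hypergraph with $n$ different frequencies whose $\PMI^2$ embeds exactly in dimension $2$, and a hypergraph with $n$ words whose $\PMI^3$ embeds exactly in dimension $4$.
\end{theorem}

\begin{proof}
By Lemma \ref{quadrics}(i), $\bar A$ has at most $2^d$ components. Suppose that $v_a$ and $v_b$ lie on the same one, and apply Lemmas \ref{third} and \ref{quadrics}(ii). For $k=3$ we get $f(a)=f(b)$. For $k\ge4$ the cubic $\kappa^{ab}$ gives $\Delta(a,b)=0$ by \eqref{sep}, so $a=b$.

For sharpness, let $N=\pi_1\cdots\pi_d$ be a product of distinct primes, and let the words be the $2^d$ divisors of $N$. For $s=1,\ldots,N$, take the edge $\{a: N/a\text{ divides }s\}$. Then $c_{\mathbf{x}}=\gcd(x_1,\ldots,x_k)$, and in particular all frequencies differ. Let $v_a\in\{0,1\}^d$ record the prime factors of $a$. Then $h_a$ is linear in $v_a$, and
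\[
f(\mathbf{x})=\sum_{j=1}^d\log\pi_j\prod_{i=1}^k(v_{x_i})_j .
\]

For the lower orders, take $X=\{1,\ldots,n\}$ and apply Lemma \ref{realize} to
\begin{align}
\phi(a,b)&=-(a+b)-2(a-b)^2,\notag\\
\phi(a,b,x)&=-\tfrac12\left[(a-b)^2+(b-x)^2+(x-a)^2\right]-(a-b)^2(b-x)^2(x-a)^2.\label{ex3}
\end{align}
Each formula is integer-valued, depends only on the set of its arguments, and strictly decreases when that set grows. In the first case the frequencies differ, and $p_{ab}$ has degree at most two in each word, so $v_a=(a,a^2)$ works. In the second case the frequencies are equal, and $v_a=(a,a^2,a^3,a^4)$ works.
\end{proof}

\begin{theorem}\label{equality}
Let $k\ge4$, and suppose that $\PMI^k$ has an exact embedding of dimension $d$ with $n=2^d$. After an affine change of coordinates, the word vectors are the points of $\{0,1\}^d$, and
\[
c_{\mathbf{x}}=\prod_{j=1}^dg_j\bigl(\{(v_{x_1})_j,\ldots,(v_{x_k})_j\}\bigr)
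\]
for positive functions $g_j$ on the nonempty subsets of $\{0,1\}$. Thus the co-occurrence tensor is a Kronecker product of $d$ tensors of size $2\times\dots\times2$.
\end{theorem}

\begin{proof}
\emph{The quadrics.} The set $A$ affinely spans $\R^d$, by Theorem \ref{main}(b). No two words share a component of $\bar A$, so Lemma \ref{quadrics}(i) forces $\bar A=A$. Therefore $d$ general members of $I$ have finitely many common zeros in $\mathbb{P}^d$. By B\'ezout's theorem they cut out exactly $A$, with multiplicity one. The ideal of a complete intersection is saturated, so they span $I$. Their quadratic parts span a $d$-dimensional space $\mathcal{Q}$ of quadratic forms with no common nonzero root.

\emph{The cubics.} Every fiber of $\PMI^4$ differs by a constant from a fiber of $\PMI^k$, so the same vectors embed $\PMI^4$ exactly. Let $\Lambda$ be the $4$-linear part of that embedding, and let $K$ be the space of cubics $\xi\mapsto\Lambda(\xi,\xi,\xi,\zeta)$ with $\zeta\in\R^d$. It is spanned by the cubics $\kappa^{yz}$ of order four, which correspond to $\zeta=v_y-v_z$.

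Suppose that some $\zeta\ne0$ gave the zero cubic. Then $\Lambda$, and with it every $\kappa^{yz}$, would descend to $\R^d/\R\zeta$. The proof of Theorem \ref{main}(b), run in that quotient, would give $n\le2^{d-1}$. Hence $\dim K=d$.

For $\kappa\in K$ and $w,w'\in A$, the polynomial $u\mapsto\kappa(u-w)-\kappa(u-w')$ has degree at most two and is constant on $A$. Its quadratic part is the derivative of $\kappa$ in the direction $w'-w$. So $K$ lies in the space $\mathcal{Q}'$ of complex cubic forms all of whose first derivatives belong to $\mathcal{Q}$.

\emph{The cube.} Let $R$ be the symmetric algebra of $\CC^d$ modulo the ideal generated by the annihilator of $\mathcal{Q}$ in degree two. Its graded pieces $R_1,R_2,R_3$ are $\CC^d$, the dual of $\mathcal{Q}$, and the dual of $\mathcal{Q}'$.

The squaring map $R_1\to R_2$ vanishes only at zero, so it is finite and dominant. Its derivative is therefore invertible at some $\iota\in R_1$, which says that multiplication by $\iota$ is a bijection $R_1\to R_2$. It follows that $\iota R_2=\iota R_1R_1=R_3$. Since $\dim R_3\ge\dim K=d$, multiplication by $\iota$ is also a bijection $R_2\to R_3$, and $\mathcal{Q}'$ is the complex span of $K$.

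Define a commutative product on $R_1$ by $\iota(\xi\circ\zeta)=\xi\zeta$. It has unit $\iota$, and it is associative because $\iota^2((\xi\circ\zeta)\circ\omega)=\xi\zeta\omega$. No nonzero element has square zero, so this algebra is isomorphic to $\CC^d$ with the coordinatewise product. In the resulting coordinates, $\mathcal{Q}$ is spanned by the $\xi_j^2$. Hence $\xi_j^3\in\mathcal{Q}'$ is a combination of the $\kappa^{yz}$. For $u,v,w\in A$, Lemma \ref{third} now gives
\[
0=(u_j-v_j)^3+(v_j-w_j)^3+(w_j-u_j)^3=3(u_j-v_j)(v_j-w_j)(w_j-u_j).
\]
Each coordinate thus takes at most two values on $A$. As $|A|=2^d$, we can rescale and translate so that $A=\{0,1\}^d$. These coordinates are real, because they are real on the spanning set $A$.

\emph{The product formula.} Return to order $k$, and identify words with their vectors. For all words $u,w$ and all $\mathbf{y}\in A^{k-3}$,
\begin{equation}\label{swap}
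\Psi(u,u,w,\mathbf{y})-\Psi(u,w,w,\mathbf{y})=h_u-h_w.
\end{equation}
Subtract the left sides for two choices of $(w,\mathbf{y})$. The result is a quadratic in $u$ that is constant on the cube, so it has no term $u_ju_l$ with $j\ne l$. Writing $e_j$ for the standard basis, we conclude that $\Psi(\vec e_j,\vec e_l,\cdot,\ldots,\cdot)$ is a constant $\mu_{jl}$. So the only monomials of $\Psi$ that involve two different coordinates $j,l$ are bilinear, with coefficient $\mu_{jl}$.

In \eqref{swap}, take $u=e_j$ and $w=0$, and change $\mathbf{y}$ from $(0,\ldots,0)$ to $(e_l,0,\ldots,0)$. The left side changes by $\mu_{jl}$ and the right side does not change. So $\mu_{jl}=0$, and $\Psi$ is a sum of $d$ terms that each involve one coordinate. By \eqref{swap} the same is true of $h$, and hence of $f$. Restricting to the words $0$ and $e_j$ shows that the $j$th term of $f$ depends only on the set of its arguments. Exponentiating gives the formula.
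\end{proof}

\section{Vocabularies and Embeddings}

We first place these results among earlier ones.

\begin{remark}
Low-rank PMI matrices underlie the analysis of \emph{word2vec} in \cite{LG} and the generative model of \cite{Arora}. At order three, \cite{BA} train embeddings by factoring a positive PMI tensor, and \cite{FG} derive an approximate Tucker decomposition for a different three-way PMI. These works construct embeddings. We know of no earlier bound on the vocabulary in terms of the rank of a PMI tensor alone.
\end{remark}

\begin{remark}
For raw counts, a bound of $2^d$ is elementary. The co-occurrence matrix has the rank of the incidence matrix, and a binary matrix of rank $d$ has at most $2^d$ different columns. Theorem \ref{main} shows that taking logarithms destroys this bound at orders two and three, and that it returns at order four.
\end{remark}

\begin{remark}
To explain linear analogies, \cite{KKBW} assume that words consist of $d$ binary attributes and that the co-occurrence matrix is a Kronecker product. Theorem \ref{equality} derives this structure from the assumption that the embedding holds as many words as it can. Two geometric relatives are the bound $2^d$ for antipodal sets \cite{DG}, and the finiteness of snowflaked metric spaces inside a finite-dimensional normed space \cite{LRW}. Both concern convex bodies or norms, whereas our cubic forms have no positivity.
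\end{remark}

Trained embeddings are not exact. A direct packing argument bounds the number of well-separated words at any order, but the bound grows with the range of the PMI values, and so with the corpus. The examples in Theorem \ref{main} show that this is unavoidable at orders two and three. At order four the dependence on the corpus disappears.

\begin{theorem}\label{approx}
Let $k\ge4$ and $\eps,\tau>0$, and suppose that $\PMI^k$ has an embedding of dimension $d$ and error $\eps$. Then any set of words whose pairwise separations exceed $(4+\tau)\eps$ has size at most
\[
24^d\left(1+\frac{2160\,d^4}{\tau}\right)^d.
\]
\end{theorem}

So there are at most $d^{O(d)}$ words at separation $5\eps$, and at most $2^{O(d)}$ at separation of order $d^4\eps$. The constant $4$ is optimal (Appendix \ref{A}).

We use the following theorem of \cite{KW}. If $H$ is an $m$-dimensional space of continuous real functions on a compact set, then there are a probability measure on the set and an orthonormal basis $Q_1,\ldots,Q_m$ of $H$ for that measure, such that $\sum_jQ_j^2\le m$ on the whole set.

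\begin{proof}
The plan is to replace the quadratic closure by a region where the quadrics are small. We use \eqref{dE} to show that the cubics map this region to a set of small volume.

\emph{Choosing $d$ cubics.} Translate so that $v_o=0$ for some word $o$. Put
\[
\ell^{yz}(\xi)=\Psi(\vec\xi,v_y,\ldots,v_y)-\Psi(\vec\xi,v_z,\ldots,v_z),\qquad
\|\xi\|=\max_{y,z}\lvert\ell^{yz}(\xi)\rvert .
\]
Single bars will denote Euclidean length. The number $\ell^{yz}(v_a-v_b)$ is within $4\eps$ of $t^{yz}_a-t^{yz}_b$, so \eqref{sep} gives
\begin{equation}\label{norm}
\Delta(a,b)\le\|v_a-v_b\|+4\eps .
\end{equation}
Among the $\ell^{yz}$, choose a basis of their span with the largest absolute determinant. Pad it with copies of $\ell^{oo}=0$ to a list $\ell_1,\ldots,\ell_d$. By Cramer's rule, $\|\xi\|\le\sum_i|\ell_i(\xi)|$. Let $B=(B_1,\ldots,B_d)$ be the corresponding list of cubics $\kappa^{yz}$. Lemma \ref{third} gives $|B_i(v_a)-\ell_i(v_a)|\le20\eps$, and so
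\begin{equation}\label{compare}
\|v_a-v_b\|\le\sqrt d\,\lvert B(v_a)-B(v_b)\rvert+40d\eps .
\end{equation}

\emph{Bounding their derivatives.} Form $E_i$ from $B_i$ as in \eqref{E}. By Lemma \ref{third}, $|E_i|\le48\eps$ on $A\times A$. Choose a compact neighborhood $A^+$ of $A$ such that $|E_i|\le50\eps$ on $A^+\times A^+$ for all $i$.

Apply the theorem of \cite{KW} to the polynomials of degree at most two on $A^+$, so that $m=\binom{d+2}{2}\le3d^2$. Put $q=(Q_1,\ldots,Q_m)/\sqrt m$. Then $|q|\le1$ on $A$, and by orthonormality
\[
E_i(u,w)=m\sum_{j,l}\beta_{ijl}\,q_j(u)q_l(w),\qquad\sum_{j,l}\beta_{ijl}^2\le(50\eps)^2 .
\]
By \eqref{dE}, on all of $\R^d$ we have $\dd B_i=\sum_j\alpha_{ij}\,\dd q_j$, where $\alpha_{ij}=m\sum_l\beta_{ijl}q_l$. Two applications of Cauchy--Schwarz give
\begin{equation}\label{eta}
\sum_j\ \sup_{|q(w)|\le2}\lvert\alpha_{ij}(w)\rvert\le\eta,\qquad\text{where }\eta:=100\,m^{3/2}\eps\le520\,d^3\eps .
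\end{equation}

\emph{Parametrizing a neighborhood of $B(A)$.} Let $Y$ be the union of the Euclidean balls of radius $\eta$ about the points $B(v_a)$. For $(w,u)\in\R^d\times\R^d$, put
\[
L(w,u)=B(w)+\eta u,\qquad G(w,u)=q'(w)^Tq(w)-\eta^{-1}B'(w)^Tu,
\]
where primes denote Jacobian matrices. The $d$ components of $G$ have degree at most three. The coordinates of $w$ are linear combinations of the $q_j$. So by Sard's theorem we can choose a regular value $s$ of $G$ so small that $|2\langle s,w\rangle|\le|q(w)|/2$ for all $w$. Then $G^{-1}(s)$ is a smooth $d$-manifold. Let $\Gamma$ be the part of it where $|(q(w),u)|\le2$.

We claim that $L(\Gamma)\supseteq Y$. Given $\zeta\in Y$, set $u=(\zeta-B(w))/\eta$ and minimize
\[
|q(w)|^2+|u|^2-2\langle s,w\rangle
\]
over $w\in\R^d$. This function tends to infinity with $|w|$, and it is at most $5/2$ at some $v_a$. At a minimizer, $\rho=|(q(w),u)|$ satisfies $\rho^2-\rho/2\le5/2$, so $\rho<2$. The vanishing of the gradient says that $G(w,u)=s$. This proves the claim.

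\emph{Bounding its volume.} Let $\omega_d$ be the volume of the unit ball. Let $F$ be the map given by any $d$ of the functions $q_1,\ldots,q_m,u_1,\ldots,u_d$. It sends $\Gamma$ into the ball of radius two. Over almost every value, its preimages in $\Gamma$ are nondegenerate solutions of $d$ equations of degree at most three and $d$ equations of degree at most two, in $2d$ unknowns. By B\'ezout's theorem there are at most $6^d$ of them. The area formula gives
\[
\int_\Gamma\lvert\dd F_1\wedge\dots\wedge\dd F_d\rvert\le12^d\omega_d .
\]
Now expand the wedge product of the forms $\dd L_i=\eta\,\dd u_i+\sum_j\alpha_{ij}\,\dd q_j$. By \eqref{eta}, the suprema on $\Gamma$ of the absolute values of its coefficients add up to at most $(2\eta)^d$. Hence
\[
\operatorname{vol}Y\le\int_\Gamma\lvert\dd L_1\wedge\dots\wedge\dd L_d\rvert\le24^d\,\omega_d\,\eta^d .
\]

\emph{Counting words.} Choose a maximal set of words whose points $B(v_a)$ are more than $2\eta$ apart. Their balls in $Y$ are disjoint, so there are at most $24^d$ of them. By maximality and \eqref{compare}, every word vector is within $\|\cdot\|$-distance $2\eta\sqrt d+40d\eps\le1080\,d^4\eps$ of a chosen one.

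For any seminorm on $\R^d$, a ball of radius $r$ contains at most $(1+2r/\delta)^d$ points that are pairwise more than $\delta$ apart. By \eqref{norm}, we may apply this with $\delta=\tau\eps$ in each of the at most $24^d$ balls.
\end{proof}

The fiber spaces of \cite{B} are more flexible than a single factorization, since each slice gets its own word vectors. They are defined there for counts. We use the same definition for PMI.

\begin{definition}
A \emph{fiber embedding} of dimension $d$ up to order $k$ is a factorization, with inner dimension $d$, of each matrix obtained from $\PMI^2,\ldots,\PMI^k$ by fixing all indices but two.
\end{definition}

Example \eqref{ex3} has a fiber embedding of dimension $5$ up to order three, for every $n$. No family with unbounded $n$ keeps a fixed dimension one order further.

\begin{theorem}\label{fiber}
If a hypergraph has a fiber embedding of dimension $d$ up to order four, then $n\le2^{O(d^3)}$.
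\end{theorem}

\begin{proof}
The corresponding slices of $f$ have rank at most $r=d+2$. The rows of the matrix $(f(ay))_{a,y}$ are different by \eqref{sep}, and they are determined by their entries in at most $r$ columns. It therefore suffices to show that each column takes at most $2^{O(r^2)}$ values.

Fix $y$, and write $g(S)=f(S\cup\{y\})$. Let $X_0$ be a set of words on which the values $g(a)$ are all different. The matrix $(g(ab))$ and the matrices $M^x=(g(abx))_{a,b\in X}$ have rank at most $r$. We will find a single trilinear model on a large subset of $X_0$. Put $\sigma=1/(22r^4)$ and $\theta=\sigma^3/2$.

Start with $J=\emptyset$ and $W=X_0$. Suppose that adding some two words to $J$ raises the rank of the submatrix $M^x_{JJ}$ for at least $\theta|W|$ words $x\in W$. Then add those two words, and keep only those $x$ in $W$. This can happen at most $r$ times, so at the end $|J|\le2r$ and $|W|\ge\theta^r|X_0|$. Using the pseudoinverse, define
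\[
\tilde g(a,b,x)=M^x_{aJ}\,(M^x_{JJ})^+\,M^x_{Jb}.
\]
This equals $g(abx)$ whenever adding $a,b$ to $J$ leaves the rank of $M^x_{JJ}$ unchanged. So for each pair $a,b$, equality fails for fewer than $\theta|W|$ words $x\in W$.

Let $U$ be the sum of the column spaces of the $M^j$ with $j\in J$, so that $\dim U\le2r^2$. Since $M^x_{aj}=M^j_{ax}$, each $\tilde g(\cdot,\cdot,x)$ is a symmetric element of $U\otimes U$. The functions $\tilde g(a,b,\cdot)$ therefore span a space $U'$ of dimension at most $4r^4$. Let $H$ be spanned by $U$, by $U'$, by the pointwise products of two members of $U$, and by the columns of $(g(ab))$. Then $\dim H\le11r^4$.

Start with $W'=W$. Whenever a function in $H$ is nonzero at some points of $W'$, but at fewer than $\sigma|W|$ of them, delete those points. Each deletion lowers the dimension of the restriction of $H$ to $W'$, so we end with $|W'|\ge|W|/2$. By induction on $i$, a nonzero function on $(W')^i$ whose fibers all come from $H$ is nonzero at $(\sigma|W|)^i$ points or more.

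The two functions
\[
\tilde g(a,b,x)-\tilde g(a,x,b)\qquad\text{and}\qquad\tilde g(a,a,x)-g(ax)
\]
have their fibers in $H$. On $W^3$ and $W^2$ they are nonzero at fewer than $2\theta|W|^3$ and $\theta|W|^2$ points, respectively. So both vanish when their arguments lie in $W'$.

Thus $\tilde g$ is symmetric on $W'$, and it is a trilinear form in vectors $v_a\in\R^{\dim U}$. The associated cubic form satisfies
\[
\kappa(v_a-v_b)=g(a)-3g(ab)+3g(ab)-g(b)=g(a)-g(b).
\]
Lemma \ref{quadrics} gives $|W'|\le2^{2r^2}$. Hence $|X_0|\le2\,\theta^{-r}\,2^{2r^2}=2^{O(r^2)}$.
\end{proof}

Finally, we allow the vectors to be combined nonlinearly.

\begin{definition}
An \emph{analytic architecture} is a real analytic function $\Psi(\lambda;u_1,\ldots,u_k)$ of weights $\lambda\in\R^N$ and vectors $u_i\in\R^d$ that is definable in the structure $\R_{\mathrm{an},\exp}$.
\end{definition}

This includes every fixed network built from sums, products, exponentials, and the sigmoid, $\tanh$, softplus and softmax functions. We use analytic cell decomposition \cite{DM} in the following form. The members of a definable family of sets can be partitioned into boundedly many connected analytic submanifolds, called cells, and these again come from finitely many definable families.

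\begin{theorem}\label{network}
For every analytic architecture with $k\ge4$ there is a number $n_0$ with the following property. If some weights $\lambda$ and vectors $v_a$ satisfy $p_{\mathbf{x}}=\Psi(\lambda;v_{x_1},\ldots,v_{x_k})$ for all $\mathbf{x}\in X^k$, then $n\le n_0$.
\end{theorem}

\begin{proof}
Symmetrize $\Psi$, and put
\begin{gather*}
\Phi^{yz}(u_1,u_2,u_3)=\Psi(\lambda;u_1,u_2,u_3,v_y,\ldots,v_y)-\Psi(\lambda;u_1,u_2,u_3,v_z,\ldots,v_z),\\
E^{yz}(u,w)=\Phi^{yz}(u,u,w)-\Phi^{yz}(u,w,w).
\end{gather*}
Each $E^{yz}$ is antisymmetric and vanishes on $A\times A$, where $A=\{v_a\}$. For $S\subseteq\R^d$, let $S^*$ be the set of $u$ such that $E^{yz}(u,w)=0$ for all $y,z$ and all $w\in S$. Then $A\subseteq A^{**}\subseteq A^*$, so every $E^{yz}$ vanishes on $A^{**}\times A^{**}$.

The derivative of $E^{yz}(u,w)$ in $u$, at $u=w$, is one third of the derivative of $w\mapsto\Phi^{yz}(w,w,w)$. So the latter function is constant on any cell inside $A^{**}$. Its values at $v_a$ and $v_b$ differ by $t^{yz}_a-t^{yz}_b$. By \eqref{sep}, such a cell holds at most one word.

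It remains to write $A^{**}$ as a union of boundedly many cells. It is the common zero set of some analytic functions from one definable family, and this family depends only on the architecture. Begin with the cell $\R^d$. For each current cell that is not contained in $A^{**}$, choose one of these functions that does not vanish identically on it. Replace the cell by a cell decomposition of the zeros of that function in it. By analyticity, the new cells have smaller dimension.

The cells always cover $A^{**}$, and after $d+1$ rounds they all lie inside it. In each round, the sets being decomposed come from finitely many definable families that depend only on the architecture. This bounds the final number of cells.
\end{proof}

\begin{remark}
Theorem \ref{network} fails for ReLU networks. For the edges $\{1\},\{1,2\},\ldots,\{1,\ldots,n\}$ and $v_a=\log c_a\in\R$, we have $p_{\mathbf{x}}=\min_iv_{x_i}-\sum_iv_{x_i}+\gamma$ at every order. The repeated indices are also essential throughout: if every subset of $X$ is an edge, then $p_{\mathbf{x}}$ is constant on tuples of distinct words.
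\end{remark}

\begin{remark}
The upper bounds use only that $f$ depends on the set of its arguments and that $f(a)+f(b)>2f(ab)$ for $a\ne b$. They therefore hold for arbitrary biases $h_a$, and with any strictly increasing function in place of the logarithm. The choice $\log(1+c_{\mathbf{x}})$ covers hypergraphs in which some counts vanish.
\end{remark}

These bounds require a dimension only logarithmic in the vocabulary, so they do not exclude the dimensions used in practice. We do not know whether the bound of Theorem \ref{fiber}, or that of Theorem \ref{approx} at fixed $\tau$, can be lowered to $2^{O(d)}$.

\appendix

\section{Examples}\label{A}

\paragraph{Four words in the plane.} Take $N=6$ in the proof of Theorem \ref{main}. The words are $1,2,3,6$, and the edges are
\[
\{6\},\quad\{3,6\},\quad\{2,6\},\quad\{3,6\},\quad\{6\},\quad\{1,2,3,6\}.
\]
The word vectors are $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$. Their quadratic closure is cut out by $u_1^2=u_1$ and $u_2^2=u_2$, and it has four components. At order three, the cubic of Lemma \ref{third} is $\kappa(\xi)=\xi_1^3\log2+\xi_2^3\log3$. For instance,
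\[
\kappa(v_2-v_3)=\log2-\log3=\log c_2-\log c_3 .
\]

\paragraph{The constant four.} Take the edge $X$ and all the singletons. Then $c_a=2$, and every larger set has count $1$. The entries of $\PMI^k$ take two values that differ by $\log2$, so a constant $\Psi$ has error $\eps=\frac12\log2$. Every separation equals $2\log2=4\eps$, and $n$ is arbitrary. So the $4$ in Theorem \ref{approx} cannot be lowered.

\paragraph{An embedding with no binary attribute.} Fix $k\ge4$, and split a vocabulary of $2k+1$ words into parts $X_1$ and $X_2$ of sizes $k$ and $k+1$. We give the value $\phi(i,j)$ to each set with $i$ words in $X_1$ and $j$ words in $X_2$. Put $\phi(1,0)=\phi(0,1)=0$, and for $1\le i+j\le k-1$ require
\[
\Bigl(1-\frac ik\Bigr)\bigl(\phi(i+1,j)-\phi(i,j)\bigr)=\Bigl(1-\frac j{k+1}\Bigr)\bigl(\phi(i,j+1)-\phi(i,j)\bigr).
\]
Given the values on sets of size $s$, these equations link consecutive unknowns on sets of size $s+1$. They have a rational solution, and their homogeneous version has a positive rational solution. Subtracting a large multiple of the latter makes $\phi$ strictly decreasing. After doing this for each size in turn, clear denominators and apply Lemma \ref{realize}.

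All frequencies are equal, and the equations say that each fiber of $\PMI^k$ has the same average on $X_1$ as on $X_2$. In an exact embedding of least dimension, the affine functions of $v_a$ are spanned by the fibers and the constants, so they all have this property. If one of them takes only the values $0$ and $1$, with $i$ ones on $X_1$ and $j$ ones on $X_2$, then $i/k=j/(k+1)$. Since $k$ and $k+1$ are coprime, the function is constant. So no nonconstant affine coordinate of this embedding is binary.

\end{document}
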